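# On the Price of a Shared Location and Scale in Hierarchical Bayesian Models with Log-concave Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical model borrows information by learning shared hyperparameters, and pays for this through its excess risk over an oracle that knows them. For balanced Gaussian effects, the total price is at most three noise variances, however many effects there are. We show that a dimension-free price does not require conjugacy, independence or balance. Suppose that the noise is Gaussian with known variance $\sigma^2$, that there are $p$ fixed effects, and that the random effects have a centered log-concave joint law, known up to one scale. We place a flat prior on the fixed effects and a half-Cauchy prior, with an explicit scale, on the unknown scale. The integrated risk of the posterior mean then exceeds that of the oracle by at most $(p+K)\sigma^2$. The constant $K$ is universal: it is the same for every dimension, design, log-concave law and value of the hyperparameters. For symmetric log-concave effects with a common Gaussian component, it follows that the deeper hierarchy outperforms the nested one once the correlation exceeds a constant times $n/d$, where $d$ is the number of groups and $n$ their size. Without log-concavity the price can be of order $d$. With two unknown scales it can be at least of order $\log d$.

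## 1 Introduction

Hierarchical Bayes models estimate many related quantities through a common prior whose hyperparameters are learned from all the data (Lindley and Smith, 1972). The information borrowed is a difference of two terms: the reduction in risk that the correct hyperparameters would give, less the price of learning them. The first term can grow linearly with the number of effects. An added layer is worthwhile when the second term is small in comparison.

Ghosh, Bhattacharya and Pati (2025) study this balance through the risk integrated over the true distribution of the effects. They take $d$ Gaussian effects with common correlation $\rho$, each observed $n$ times, and find the threshold in $\rho$ above which a shared location lowers the risk. Behind their comparison is an exact formula of the kind introduced by James and Stein (1961) and Efron and Morris (1973). It says that learning a location and a scale costs at most $3/n$ in total, for any $d$. They suggest that the advantage of a deeper hierarchy should persist in more complex models. The formula, however, comes from a chi-squared calculation. No such calculation is available for Laplace effects, structured penalties or constrained effects, where even the oracle has no closed form.

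For Gaussian mixed models, the price has been studied through asymptotic expansions and numerical work (Prasad and Rao, 1990; Morris and Lysy, 2012). The closest non-asymptotic result known to us is due to Bellec and Yang (2020). They show that aggregation over ordered linear smoothers, such as a ridge path, costs $O(\sigma^2)$ at every fixed mean. In Bayesian terms this concerns Gaussian priors. For independent non-Gaussian effects of unknown shape, nonparametric empirical Bayes has polylogarithmic total regret under tail conditions, and this regret must diverge (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Chen and Wu, 2026). For parametric non-Gaussian priors in regression, there are asymptotic results under regularity or design conditions (Rizzelli, Rousseau and Petrone, 2024; Lee and Deb, 2026). Huggins and Tenenbaum (2015) bound the log-loss regret of hierarchical priors.

The purpose of this paper is to prove a dimension-free bound for all log-concave effects with one unknown scale and known Gaussian noise. The effects may be dependent, the design is arbitrary, and the prior density need not be smooth or have full support. The estimator is the ordinary posterior mean under a half-Cauchy hyperprior (Gelman, 2006), whose scale is matched to the design. The benchmark is the exact, nonlinear oracle. We are not aware of an earlier bound of this kind for non-Gaussian effects under arbitrary designs.

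The main difficulty is that the marginal likelihood of the scale can be multimodal, and its width can vary greatly with the data. We show that it is nevertheless approximately log-concave, with a curvature that controls the movement of the posterior mean. The proof follows the data along the heat-flow transport of Kim and Milman (2012). It combines the transport proof of the Prékopa–Leindler inequality (see McCann, 1997) with an iteration in the spirit of Moser (1961).

Section 2 describes the model and the integrated risk. Section 3 states the results, Section 4 gives examples, and Section 5 discusses the limitations. Proofs are in the Appendix.

## 2 Hierarchical Bayes in a Mixed-effects Model

Consider the estimation of $\mu\in\mathbb R^d$ from

$$Y\mid\mu\sim N_d(\mu,\sigma^2I),\qquad \mu=X\beta+\tau U. \tag{1}$$

Here $\sigma$ is known and $X$ is a known matrix with $p\ge0$ linearly independent columns. The hyperparameters $\beta\in\mathbb R^p$ and $\tau\ge0$ are unknown. The vector $U$ has mean zero and a known *log-concave* law. That is, on some linear subspace it has a density whose logarithm is concave, the value $-\infty$ being allowed. We write $G_{\beta,\tau}$ for the law of $\mu$.

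Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm of a matrix or tensor. Let $P$ be the projection onto the orthogonal complement of the columns of $X$, and let $\Sigma=\operatorname{Cov}(PU)$. The hierarchical Bayes estimator $\hat\mu_{\rm HB}$ is the posterior mean of $\mu$ under

$$\pi(\beta,\tau)\propto\frac1{\tau_0^2+\tau^2},\qquad \tau_0=\sigma\|\Sigma\|^{-1/2}. \tag{2}$$

If $\Sigma=0$, any $\tau_0>0$ gives the same estimator.

Following Ghosh, Bhattacharya and Pati (2025), we assess an estimator by its integrated risk under the true distribution $G_0$ of the effects,

$$R(\hat\mu,G_0)=\int E_{Y\mid\mu}|\hat\mu-\mu|^2\,dG_0(\mu).$$

Let $R^*(G_0)$ be its minimum, attained by the oracle $E_{G_0}(\mu\mid Y)$. The *regret* $R(\hat\mu,G_0)-R^*(G_0)$ equals the expected squared distance from $\hat\mu$ to the oracle. It is a total over all $d$ coordinates.

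## 3 Integrated Risk Comparisons

We first separate the location from the scale.

**Proposition 1.** *In model (1), the regret of $\hat\mu_{\rm HB}$ under $G_{\beta,\tau}$ is at most $p\sigma^2$ plus the regret of the corresponding estimator in the reduced model $PY=\tau PU+\text{noise}$, which has no fixed effects.*

Our main result says that the remaining term is bounded.

**Theorem 1.** *There is a universal constant $K$ with the following property. For every $d$, every $X$, every centered log-concave $U$, and all $\beta\in\mathbb R^p$ and $\tau\ge0$, the estimator defined by (1) and (2) satisfies*

$$R(\hat\mu_{\rm HB},G_{\beta,\tau})\le R^*(G_{\beta,\tau})+(p+K)\sigma^2 .$$

At $\tau=0$ the oracle has zero risk, while every estimator has worst-case risk at least $p\sigma^2$ over $\beta$. Hence, in each such model, $\hat\mu_{\rm HB}$ attains the minimax regret up to the additive term $K\sigma^2$.

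Because the bound holds at every hyperparameter value, it also limits the value of all further layers of a hierarchy.

**Corollary 1.** *Consider several studies, each of the form (1), with their own $X_j$, $U_j$ and $(\beta_j,\tau_j)$. Let the $U_j$ and the noises be independent of one another and of the hyperparameters. Let the hyperparameters have any joint law, and let $G_0$ be the resulting law of all the effects. Applying $\hat\mu_{\rm HB}$ separately to each study gives total integrated risk at most $R^*(G_0)+\sigma^2\sum_j(p_j+K)$.*

To see this, note that revealing the hyperparameters can only lower the optimal risk. It also makes the studies independent, so Theorem 1 applies to each. Thus a hierarchy of any depth above $(\beta_j,\tau_j)$, even if correctly specified, saves at most $(p_j+K)\sigma^2$ per study. This is a counterpart, in terms of risk, to the decay of information along a hierarchy found by Goel and DeGroot (1981).

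We next compare a deeper hierarchy with a nested one. Let $Y$ be the vector of $d$ group means, so that $\sigma^2=1/n$, and take $X=1_d$. Call an estimator *sign-equivariant* if changing the signs of any coordinates of $Y$ changes the signs of the same coordinates of the estimate. The James–Stein estimator is sign-equivariant. For independent symmetric effects, so is the partial-hierarchical Bayes estimator that omits the shared location, whatever its hyperprior on $\tau$.

**Theorem 2.** *Let $U_1,\dots,U_d$ be i.i.d., symmetric and log-concave with unit variance. Let $G_0$ be the law of $\mu_j=\sqrt\rho\,\xi+\sqrt{1-\rho}\,U_j$, where $\xi\sim N(0,1)$ is independent of $U$ and $0\le\rho<1$. There are universal constants $c,K>0$ such that, for all $d,n\ge1$ and every sign-equivariant estimator $\hat\mu_{\rm PHB}$,*

$$R(\hat\mu_{\rm PHB},G_0)-R(\hat\mu_{\rm HB},G_0)\ge\frac1n\Big(\frac{c\,d\rho}{n}-K\Big).$$

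The deeper model therefore never loses more than $K/n$, and it wins once $\rho>Kn/(cd)$. For Gaussian $U$, this $G_0$ is the compound symmetric distribution of Ghosh, Bhattacharya and Pati (2025). For fixed $n$, a correlation of order $1/d$ thus remains sufficient for every symmetric log-concave law.

Neither structural assumption of Theorem 1 can be dropped, whatever estimator is used.

**Theorem 3.** *Let $\sigma=1$ and $p=0$. There is a universal $c>0$ such that the following hold for all sufficiently large $d$.*

*(a) There is a bounded symmetric $U$ for which every estimator has regret at least $cd$ at some $\tau$.*

*(b) There are independent vectors $U$ and $U'$, each with i.i.d. symmetric log-concave coordinates, for which every estimator in the model $\mu=\tau_1U+\tau_2U'$ has regret at least $c\log d$ at some $(\tau_1,\tau_2)$.*

*The laws in both parts may depend on $d$.*

## 4 Examples

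**Unbalanced groups.** Suppose group $j$ has $n_j$ observations of unit variance, and the group effects are a common location plus a multiple of a centered log-concave vector. Multiplying the $j$th group mean by $\sqrt{n_j}$ gives (1) with $p=1$. Under the loss that weights group $j$ by $n_j$, the regret is at most $1+K$, however unequal the $n_j$ are.

**The Bayesian lasso.** Take $U=Bu$, where $B$ is any design matrix and $u$ has independent Laplace coordinates (Park and Casella, 2008). With an intercept, learning the penalty level costs at most $(1+K)\sigma^2$ in total in-sample prediction error, averaged over the Laplace law. No condition is needed on the number of predictors or their correlations.

**Dependent effects.** The same bound holds when $u$ has density proportional to $e^{-N(u)}$ for any norm $N$. This includes group lasso, fused lasso and nuclear norm priors. It also holds when $u$ is uniform on a centered convex body, although the support of $\mu$ then depends on $\tau$.

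## 5 Discussion

For Gaussian effects, a bounded price of borrowing follows from an exact risk formula. Theorem 1 shows that log-concavity alone is enough when there is one unknown scale, and Theorem 3 shows that this conclusion can fail outside that setting.

The results have limitations. The noise variance and the shape of the effect distribution are known. The risk is integrated over that distribution, so we make no claim at a fixed $\mu$. The proof gives a large value of $K$, which we have not tried to compute. It would be useful to find the best constant, and to decide whether a similar bound holds for heavy-tailed priors or non-Gaussian likelihoods.

## Appendix

Below, $c$ and $K$ are positive universal constants, and $K_q$ depends only on $q$. Their values may change from line to line. We take $\sigma=1$ and write $Z$ for the noise.

### Sketch of the proof of Theorem 1

1. We transport the marginal law of $Y$ from one scale to another. Along the resulting paths, the score and the posterior covariance change at a rate bounded by the Frobenius norm of that covariance (Lemmas 1 and 2).
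2. Averaging two paths through the same data point shows that the likelihood is nearly log-concave in $1/\tau$. Convexity gives two gains. One measures the distance between the two oracles, and the other absorbs the bending of the paths (Lemma 3).
3. It follows that two scales drawn from the posterior give oracles at distance $O(1)$ (Lemma 4). This bounds all moments of that distance, averaged over a unit window of $\log\tau$ (Lemma 6).
4. A differential inequality turns these averages into a bound at each $\tau$. Very small scales are treated separately, using Lemma 5.

### Proofs of the main theoretical results

We use the following published facts.

- **(F1)** Linear images and convolutions of log-concave laws are log-concave. Under a density $e^{-W}$ with $\nabla^2W\succ0$, one has $\operatorname{Var}F\le E\,\nabla F^T(\nabla^2W)^{-1}\nabla F$. In particular, a log-concave law reweighted by $e^{-|\cdot-y|^2/2}$ satisfies $\operatorname{Var}F\le E|\nabla F|^2$ (Brascamp and Lieb, 1976).
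- **(F2)** For a smooth tensor field $F$ and $q\ge2$, the $L^q$ norm of $Z\cdot F(Z)-\operatorname{div}F(Z)$ is at most $K_q(\sup\|F\|+\sup\|\nabla F\|)$, in any dimension. Both operations contract the same index. This is Meyer's inequality (Nualart, 2006, Section 1.5).
- **(F3)** A nonzero quadratic polynomial $T$ of a log-concave vector satisfies $E|T|^q\le K_q(E|T|)^q$ and $\Pr(|T|\le xE|T|)\le K\sqrt x$ (Carbery and Wright, 2001).
- **(F4)** A log-concave law with covariance $\Sigma$ has Poincaré constant at most $K\|\Sigma\|$ (Lee and Vempala, 2024).

### Proof of Proposition 1

Take the columns of $X$ orthonormal. Let $e^{-W}$ be the density of $Y$, and put $g=\nabla W$ and $H=\nabla^2W$. The oracle is $Y-g(Y)$, and $I-H$ is the posterior covariance. Hence $0\preceq H\preceq I$, by (F1).

The marginal density under (2) depends only on $PY$, so $Y-\hat\mu_{\rm HB}$ is a function of $PY$. Moreover, $-E(g\mid PY)$ is the score of $PY$. By orthogonality, the regret equals the regret in the reduced model plus $E|g-E(g\mid PY)|^2$.

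Apply (F1) to each coordinate of $g$, conditionally on $PY$. Since $H^2\preceq H$,

$$E|g-E(g\mid PY)|^2\le E\operatorname{tr}\{(X^THX)^{-1}X^TH^2X\}\le p .$$

If $X^THX$ is singular, add $\epsilon|y|^2/2$ to the conditional potential and let $\epsilon\downarrow0$. ∎

### Auxiliary results

By Proposition 1 we may assume $p=0$. The case $\Sigma=0$ is trivial, so we rescale $U$ to have $\|\Sigma\|=1$. Then $a=\log\tau$ has prior density $\pi(a)\propto1/\cosh a$, and $|\pi'/\pi|\le1$.

Let $f_a=e^{-W_a}$ be the density of $Y=e^aU+Z$, with expectation $E_a$. Put

$$g_a=\nabla W_a,\qquad \theta_a(y)=y-g_a(y),\qquad C_a=\nabla\theta_a,\qquad H_a=I-C_a .$$

Thus $\theta_a$ is the oracle and $C_a\ne0$ is its posterior covariance, with $0\preceq C_a\preceq I$. Write $\nabla^*F=g_a\cdot F-\operatorname{div}F$. For a gradient field $F$, integration by parts gives Bochner's identity

$$E_a(\nabla^*F)^2=E_a\big(F^TH_aF+\|\nabla F\|^2\big). \tag{3}$$

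Posterior moments grow at most polynomially in $y$, and $f_a$ has exponential tails. This justifies the differentiations and integrations by parts below.

The first lemma orders the eigenvalues of the covariance, a device used for third moments by Guan (2024).

**Lemma 1.** *At every point, $\|\nabla C_a\|\le4\|C_a\|$ and $\|\nabla^2C_a\|\le12\|C_a\|$. Also, $y\mapsto C_a(y)$ is $2$-Lipschitz in Frobenius norm.*

*Proof.* Let $\xi$ be a centered posterior draw, written in an eigenbasis of $C_a$ with eigenvalues $c_1\ge c_2\ge\cdots$. The tensors $\nabla C_a$ and $\nabla^2C_a$ are its third and fourth cumulants $\kappa$.

For a symmetric matrix $A$ supported on indices $\ge i$, (F1) gives $\operatorname{Var}(\xi^TA\xi)\le4c_i\|A\|^2$. Taking the covariance with $\xi_i$ yields $\sum_{j,k\ge i}\kappa_{ijk}^2\le4c_i^2$. By symmetry, $\|\nabla C_a\|^2\le12\sum_i c_i^2$. Taking instead $i=1$ and the covariance with $v\cdot\xi$, for $|v|=1$, gives the Lipschitz bound.

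For a symmetric $3$-tensor $T$ supported on indices $\ge i$, with slices $T_j$, put $F=T(\xi,\xi,\xi)-3\sum_j\xi_j\operatorname{tr}(T_jC_a)$. Then

$$\sum_{jkl}\kappa_{ijkl}T_{jkl}=\operatorname{Cov}(\xi_i,F),\qquad \operatorname{Var}F\le9\sum_j\operatorname{Var}(\xi^TT_j\xi)\le36c_i\|T\|^2 .$$

Hence $\|\nabla^2C_a\|^2\le4\cdot36\sum_i c_i^2$. ∎

Differentiating under the integral gives $\partial_af_a=-\operatorname{div}(f_a\theta_a)$, that is, $\partial_a\log f_a=\nabla^*\theta_a$. A *path* is a solution of $\gamma'(b)=\theta_b(\gamma(b))$. The flow $T_{ab}$ from time $a$ to time $b$ is a diffeomorphism carrying $f_a$ to $f_b$. Its Jacobian solves $M'=C_bM$. Thus $T_{ab}$ is $e^{|b-a|}$-Lipschitz, and it is $1$-Lipschitz if $b\le a$. With $\lambda=e^{-b}$, every path satisfies

$$\frac{d}{d\lambda}(\lambda\gamma)=g_b(\gamma). \tag{4}$$

Let $D=\partial_b+\theta_b\cdot\nabla$ denote differentiation along paths.

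**Lemma 2.** *The function $\zeta_b=(|Dg_b|+\|DC_b\|)/\|C_b\|$ satisfies $E_b\zeta_b^q\le K_q$ for all $b$ and all $q\ge2$.*

*Proof.* We have $\partial_b\theta=\nabla(\nabla^*\theta)=H\theta+\nabla^*C$. Hence $D\theta=\theta+\nabla^*C$, and

$$Dg=-\nabla^*C,\qquad DC=\nabla(D\theta)-C^2=2CH+\nabla^*(\nabla C).$$

Let $F$ be $C/\|C\|$ or $\nabla C/\|C\|$. By Lemma 1, $\|F\|+\|\nabla F\|\le K$. Since $g(Y)=E(Z\mid Y)$, the variable $\nabla^*F(Y)$ is a conditional expectation of $Z\cdot F(Y)-\operatorname{div}F(Y)$. By (F2), applied given $U$, its $L^q$ norm is at most $K_q$. Finally,

$$\nabla^*(\|C\|F)=\|C\|\nabla^*F-F\cdot\nabla\|C\|,$$

and the last term has norm at most $K\|C\|$. ∎

Now fix $a_0\ne a_1$, and put $h=|a_1-a_0|$. Let $\gamma_i$ be the path with $\gamma_i(a_i)=y$, and write $C^i_b=C_b(\gamma_i(b))$. With $b$ ranging between $a_0$ and $a_1$, define the following functions of $y$:

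$$\Delta=|g_{a_0}(y)-g_{a_1}(y)|,\qquad \Omega=\max_{i,b}|g_b(\gamma_i(b))-g_{a_i}(y)|,$$

$$\Lambda=\sum_i\int\|C_b^i\|\,db,\qquad \Gamma=\max_i\Big\|\int_{B_i}C_b^i\,db\Big\|,\qquad V=\Delta+\Omega+\Lambda .$$

Here $B_i$ is the quarter of the interval adjacent to $a_i$. Note that $\Delta$ is the distance between the two oracles, and that $\Gamma\le\Lambda$. By Lemma 1, all five functions are $Ke^{2h}$-Lipschitz. Define $\Gamma_*$ like $\Gamma$, but maximizing also over all subintervals of length at most $1$ in place of $B_i$.

For $0\le u\le1$, define $a_u$ and $\phi_u$ by

$$\lambda_u=e^{-a_u}=(1-u)e^{-a_0}+ue^{-a_1},\qquad \phi_u=\log\frac{f_{a_0}^{1-u}f_{a_1}^u}{f_{a_u}} .$$

Exact log-concavity of the likelihood in $1/\tau$ would mean $\phi_u\le0$. The next lemma is the substitute.

**Lemma 3.** *(a) Let $h\le c$, let $1/3\le u\le2/3$, and let $k\le ch^{-1/2}$ be a positive integer. Then*

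$$\int f_{a_u}e^{k(\phi_u+F)}\,dy\le1,\qquad\text{where } F=\frac{(\Delta-2\Omega)_+^2+\Gamma^2}{18}-\sqrt h\,(\Omega+\Lambda)^2 .$$

*(b) For any $h$, if $0<\epsilon\le1$ and $0<u\le c\epsilon e^{-Kh}$, then $\int f_{a_u}e^{3(\phi_u-\epsilon V^2)}\,dy\le1$.*

*(c) For any $h$,*

$$\int\sqrt{f_{a_0}f_{a_1}}\,\exp\Big\{\frac{(\Delta-\Omega)_+^2}{8}+\frac{\Gamma_*^2}{32}\Big\}\,dy\le1 .$$

*Proof.* **Step 1: a transport identity.** Put $y_i=\gamma_i(a_u)$, $M_i=\nabla_yy_i$ and $z=(1-u)y_0+uy_1$. Define

$$\Phi=(1-u)W_{a_u}(y_0)+uW_{a_u}(y_1)-W_{a_u}(z),$$

$$J=\log\det\nabla z-(1-u)\log\det M_0-u\log\det M_1 .$$

In cases (a) and (b), $\|\nabla z-I\|_{\rm op}\le2u(e^h-1)<1$, so $y\mapsto z$ is injective. Since $f_{a_i}(y)=f_{a_u}(y_i)\det M_i$, we have

$$f_{a_u}(y)\,e^{\phi_u(y)+\Phi+J}=f_{a_u}(z)\det\nabla z. \tag{5}$$

A convex function $W$ with $1$-Lipschitz gradient $g$ satisfies $W(y')\ge W(z)+g(z)\cdot(y'-z)+|g(y')-g(z)|^2/2$. Therefore

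$$2\Phi\ge(1-u)|g_{a_u}(y_0)-g_{a_u}(z)|^2+u|g_{a_u}(y_1)-g_{a_u}(z)|^2\ge u(1-u)(\Delta-2\Omega)_+^2. \tag{6}$$

**Step 2: the point $z$ is close to $y$.** By (4), $\lambda_uy_i=\lambda_iy+(\lambda_u-\lambda_i)\bar g_i$, where $\bar g_i$ is an average of $g$ along $\gamma_i$. Hence

$$z-y=u(1-u)\frac{\lambda_1-\lambda_0}{\lambda_u}(\bar g_0-\bar g_1),\qquad |z-y|\le2uhe^hV .$$

The gradient $\nabla\phi_u=g_{a_u}-(1-u)g_{a_0}-ug_{a_1}$ is $1$-Lipschitz. By (6),

$$|\nabla\phi_u(y)|\le|z-y|+\sqrt{2\Phi}+\Omega .$$

In case (b), set $F=-\epsilon V^2$ and $k=3$. In both cases put $\Psi=\phi_u+F$ and $S=\sqrt\Phi+V$. The bounds just given, and the Lipschitz bounds on the functions that make up $F$, yield

$$\Psi(y)-\Psi(z)\le Ke^{Kh}uh\,S^2. \tag{7}$$

**Step 3: the Jacobian.** Let $M=M_1M_0^{-1}$, so that

$$J=\log\det\{I+u(M-I)\}-u\log\det M .$$

The factors $M_0^{-1}$ and $M_1$ propagate in the same direction of time. Hence $M=M(h)$, where $M'(s)=\pm A(s)M(s)$ and $M(0)=I$. The sign is fixed, and $A$ concatenates the covariances on the two legs. In particular, $0\preceq A\preceq I$, $\int\|A\|\le\Lambda$ and $\|M(s)-I\|\le e^h\Lambda$. Also,

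$$\operatorname{tr}(M-I)-\log\det M=\pm\int_0^h\operatorname{tr}\{A(s)(M(s)-I)\}\,ds. \tag{8}$$

In case (b), the power series of the logarithm shows that $\log\det\{I+u(M-I)\}$ is within $u^2\|M-I\|^2$ of $u\operatorname{tr}(M-I)$. With (8), this gives $J\ge-2ue^{2h}\Lambda^2$.

In case (a), $M(s)-I=\pm\int_0^sA$ up to an error of Frobenius norm $O(h\Lambda)$. Put $\bar A=\int_0^hA$. Then (8) equals $\|\bar A\|^2/2+O(h\Lambda^2)$, and $\operatorname{tr}\{(M-I)^2\}=\|\bar A\|^2+O(h\Lambda^2)$. The higher terms of the series contribute $O(h\Lambda^2)$. Thus

$$J=\tfrac12u(1-u)\|\bar A\|^2+O(h\Lambda^2)\ge\Gamma^2/9-Kh\Lambda^2 .$$

The last step uses $A\succeq0$ and the fact that leg $i$ contains $B_i$.

**Step 4: iteration.** Let $\Xi=\Phi+J-F$. In case (a), Step 3 and (6) give

$$\Xi\ge\tfrac12\Phi+\tfrac12\sqrt h\,(\Omega+\Lambda)^2\ge c\sqrt h\,S^2 .$$

In case (b), they give $\Xi\ge\Phi+\epsilon V^2/2\ge c\epsilon S^2$. By (7) and the restrictions on $k$ and $u$, in both cases $j\{\Psi(y)-\Psi(z)\}\le\Xi$ for $0\le j<k$. Then (5) implies

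$$f_{a_u}(y)e^{(j+1)\Psi(y)}\le f_{a_u}(z)e^{j\Psi(z)}\det\nabla z .$$

Integrating gives $\int f_{a_u}e^{(j+1)\Psi}\le\int f_{a_u}e^{j\Psi}$. Starting from $j=0$ proves (a) and (b).

**Step 5: proof of (c).** Repeat Step 1 with weights $1/2$, but with base time $a_0$ in place of $a_u$. Thus $y_0=y$ and $y_1=\gamma_1(a_0)$. This gives

$$\sqrt{f_{a_0}f_{a_1}}\,e^{\Phi+J}=f_{a_0}(z)\det\nabla z,\qquad \Phi\ge\frac{(\Delta-\Omega)_+^2}{8},\qquad e^J=\frac{\det\{(I+M)/2\}}{\sqrt{\det M}},$$

where $M=\nabla_yy_1$. The last expression is unchanged when $M$ is inverted. So we may assume that $M$ solves $M'=-AM$, where $A$ runs through the matrices $C_b^1$.

Approximate $M$ by the ordered product $M_*$ of the factors $(I+A_j)^{-1}(I-A_j)$. Here $A_j$ is the value of $A$ at the $j$th grid point, multiplied by half the mesh. Let $\mathsf R$ be the block column with blocks $R_j=A_j^{1/2}$. Let $\mathsf L$ be block lower triangular, with diagonal blocks $I+A_j$ and blocks $2R_iR_j$ for $i>j$.

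The factors define the recursion $x_j-x_{j-1}=-A_j(x_j+x_{j-1})$. The vectors $v_j=R_j(x_j+x_{j-1})/2$ satisfy $\mathsf Lv=\mathsf Rx_0$, so $M_*=I-2\mathsf R^T\mathsf L^{-1}\mathsf R$. Therefore

$$\det\frac{I+M_*}2=\frac{\det(\mathsf L-\mathsf R\mathsf R^T)}{\det\mathsf L}=\frac{\det(I+\mathsf S)}{\det\mathsf L},\qquad \mathsf S_{ij}=\operatorname{sgn}(i-j)R_iR_j .$$

As the mesh tends to zero, $\det\mathsf L\to(\det M)^{-1/2}$.

The matrix $\mathsf S$ is skew-symmetric, so its principal minors are nonnegative. Their sum is $\det(I+\mathsf S)$. Hence $\det(I+\mathsf S)\ge\det(I+\mathsf S_B)$, where $\mathsf S_B$ is the principal block belonging to a time interval $B$. If $|B|\le1$, then $\|\mathsf S_B\|_{\rm op}\le1$, and

$$\log\det(I+\mathsf S_B)=\tfrac12\log\det(I+\mathsf S_B^T\mathsf S_B)\ge\tfrac14\|\mathsf S_B\|^2\longrightarrow\tfrac1{16}\Big\|\int_BC_b^1\,db\Big\|^2 .$$

This is a lower bound on $J$ for every such $B$. In particular, $\det\nabla z>0$.

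If $a_0<a_1$, then $y\mapsto y_1$ is $1$-Lipschitz. So $z$ is a continuous monotone map and has convex fibers. Its Jacobian is nonsingular, so it is injective. If $a_0>a_1$, apply the same argument to $z$ as a function of $y_1$.

Thus $\int\sqrt{f_{a_0}f_{a_1}}\,e^{\Phi+J}\le1$. Exchange the two endpoints and combine the two inequalities by Cauchy–Schwarz. This proves (c). ∎

**Lemma 4.** *Let $\mathcal J$ be an interval of length $\ell\ge1$, and put $m_{\mathcal J}=\int_{\mathcal J}f_b\,db$. Let $Q$ be the measure on $\mathcal J^2\times\mathbb R^d$ with density $f_{a_0}f_{a_1}/m_{\mathcal J}$. For all $x\ge1$ and $q\ge2$,*

$$Q(\Delta>x^8)\le K_qe^{K\ell}x^{-q},$$

*where $K$ does not depend on $q$.*

*Proof.* The total mass of $Q$ is $\ell$. We may therefore assume that $x\ge\ell$ and that $x$ exceeds a large universal constant. Put $\nu(b)=f_b(y)/m_{\mathcal J}(y)$ and $\bar\nu=\sqrt{\nu(a_0)\nu(a_1)}$. Then $Q$ has density $m_{\mathcal J}\bar\nu^2$.

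**Step 1: good paths.** Call $(a,y)$ *good* if the path through it satisfies $\int_{\mathcal J}\zeta^2\le x^2$, and also $\int_B\zeta\le x|B|$ for every subinterval $B\subset\mathcal J$ containing $a$.

Under $Q$, each pair $(a_i,y)$ has measure $f_a(y)\,dy\,da$. Equivalently, $a$ has Lebesgue measure and the path is drawn independently, with $\gamma(b)\sim f_b$ for all $b$. Lemma 2 and the Hardy–Littlewood maximal inequality in $L^q$ show that the pairs that are not good have measure at most $K_q\ell^qx^{-q}$. From now on both pairs are good.

Let $\bar c=\max_{i,b}\|C_b^i\|$. Then

$$\Omega+\Lambda\le3xh\bar c. \tag{9}$$

If $\int_B\zeta\le1/4$ along $\gamma_i$, Gronwall's inequality gives $\|C^i_{b'}-C^i_b\|\le(e^{1/4}-1)\|C_b^i\|$ for $b,b'\in B$. Consequently

$$\Big\|\int_BC^i\Big\|\ge\tfrac12|B|\max_B\|C^i\|. \tag{10}$$

**Step 2: averaging over $u$.** Let $u$ be uniform on an interval $\mathcal U\subset[0,1]$. Since $|da_u/du|\ge1-e^{-h}$ and $\int\nu=1$, the mean of $\nu(a_u)$ is at most any number $L\ge\{|\mathcal U|(1-e^{-h})\}^{-1}$. Also,

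$$f_{a_u}e^{k\phi_u}=m_{\mathcal J}\,\nu(a_0)^{k(1-u)}\nu(a_1)^{ku}\nu(a_u)^{1-k}.$$

Jensen's inequality therefore gives

$$\operatorname*{mean}_{u\in\mathcal U}\,f_{a_u}e^{k\phi_u}\ge m_{\mathcal J}\,\bar\nu^kL^{1-k}, \tag{11}$$

provided that either $\mathcal U$ is centered at $1/2$, or $\mathcal U\subset[0,1/2]$ and $\nu(a_0)\ge\nu(a_1)$.

**Step 3: near pairs, $h\le x^{-5}$.** Here $\int\zeta\le1/4$ between $a_0$ and $a_1$ on both paths, so $\Gamma\ge ch\bar c$. By (9), $\Omega+\Lambda\le Kx\Gamma$. The negative term of $F$ in Lemma 3(a) is thus at most $Kx^{-1/2}\Gamma^2$. It follows that $F\ge c\Delta^2/x^2$, so $\Delta>x^8$ forces $F\ge x$.

Apply Lemma 3(a) and (11), with $\mathcal U=[1/3,2/3]$, $L=6/h$ and $k=\lfloor ch^{-1/2}\rfloor$. This gives

$$\int m_{\mathcal J}\,(\bar\nu e^F/L)^k\,dy\le1/L .$$

On the set where $F\ge x$ and $h\bar\nu>e^{-x/2}$, we have $\bar\nu e^F/L\ge e^{x/3}$. The integral of $m_{\mathcal J}\bar\nu^2$ over this set is therefore at most $Le^{-(k-2)x/3}\le e^{-x}$. Its contribution to $Q$ is at most $\ell^2e^{-x}$.

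It remains to treat the set where $h\bar\nu\le\delta:=e^{-x/2}$. If $\nu(a_1)\le\nu(a_0)$ on this set, then

$$\nu(a_1)\le\min\Big\{\nu(a_0),\frac{\delta^2}{\nu(a_0)h^2}\Big\}.$$

The right side has integral at most $4\delta$ in $a_1$. By symmetry, $Q(h\bar\nu\le\delta)\le8\ell\delta$.

**Step 4: far pairs, $h>x^{-5}$.** Choose a subinterval $B$ of length $x^{-5}$ on which $\bar c$ is attained. By Cauchy–Schwarz, $\int_B\zeta\le x^{-3/2}$. So (10) gives $\Gamma_*\ge x^{-5}\bar c/2$. Since $h\le x$, (9) gives $\Omega+\Lambda\le6x^7\Gamma_*$.

Put $\epsilon=x^{-15}/6$. The exponent in Lemma 3(c) is then at least $6\epsilon V^2$, and hence

$$\int_{\rm good}m_{\mathcal J}\,\bar\nu\,e^{6\epsilon V^2}\,dy\le1 .$$

Next apply Lemma 3(b) and (11) with $\mathcal U=(0,c\epsilon e^{-K\ell})$, once for each labeling of the endpoints. With $L=Ke^{K\ell}x^{20}$, this gives

$$\int m_{\mathcal J}\,\bar\nu^3e^{-3\epsilon V^2}\,dy\le2L^2 .$$

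By Cauchy–Schwarz, $\int_{\rm good}m_{\mathcal J}\bar\nu^2e^{3\epsilon V^2/2}\,dy\le\sqrt2L$. If $\Delta>x^8$, then $3\epsilon V^2/2\ge x/4$. Far pairs thus contribute at most $\sqrt2\,\ell^2Le^{-x/4}$.

Adding the contributions of Steps 1, 3 and 4 proves the lemma. ∎

The next lemma treats small scales. Its first part uses the stopping argument of Lee and Vempala (2024) for the stochastic localization of Eldan (2013).

**Lemma 5.** *There is a universal $\tau_*=e^{a_*}\le1$ such that $E_a|\theta_a|^q\le K_q$ for all $a\le a_*$ and $q\ge2$. Moreover, the laws of $Y$ at any $\tau,\tau'\in[0,\tau_*]$ are within $K|\tau-\tau'|^{1/2}$ in total variation.*

*Proof.* Observe $tU+B_t$, where $B$ is a Brownian motion. Let $b_t$ and $A_t$ be the posterior mean and covariance of $U$. Then $b_t$ is a martingale started at zero, with quadratic variation $\int\|A_t\|^2dt$. At $t=\tau^2$, the pair $(\tau b_t,\tau^2A_t)$ has the law of $(\theta_a,C_a)$.

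By Itô's formula, the drift of $\|A_t\|^2$ is at most $E(\xi\cdot\xi')^3$, where $\xi$ and $\xi'$ are independent centered posterior draws. By (F3), this is at most $K\|A_t\|^3$. Stop the process when $\|A_t\|^2$, which starts at $1$, reaches $8$. For a small universal $t_*=\tau_*^2$, stopping before $t_*$ has probability at most $1/4$. The stopped martingale has second moment at most $8t_*$. So $|\theta_{a_*}|$ has median at most $K$.

The function $|\theta_{a_*}|$ is $1$-Lipschitz, and $f_{a_*}$ has Poincaré constant at most $K$ by (F4). Hence its $q$th moment is at most $K_q$. The martingale property extends this bound to $a\le a_*$.

By (3), the Fisher information for $\tau$ is at most $E|b_{\tau^2}|^2+\tau^2E\|A_{\tau^2}\|^2$. Its integral over $[0,\tau_*]$ is at most $2E|b_{t_*}|^2\le K$. Cauchy–Schwarz now gives the bound in total variation. ∎

Draw $a_0$ from $\pi$, then $Y$ from $f_{a_0}$, and then $a_1$ from the posterior given $Y$. Let $\Pi$ be the joint law, which is symmetric in $a_0$ and $a_1$. A *window* is an interval $I=[\alpha,\alpha+1]$ with $\alpha\ge a_*$, or the half-line $I=(-\infty,\alpha]$ with $\alpha=a_*$.

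**Lemma 6.** *For every window $I$ and all $t,q\ge2$, we have $\Pi(\Delta>t\mid a_0\in I)\le K_qt^{-q}$.*

*Proof.* Let $\mathcal J=[\alpha-N,\alpha+N]$ with $N\ge1$. We first show that

$$\Pi\{(a_0,a_1)\notin\mathcal J^2\mid a_0\in I\}\le Ke^{-N/16}. \tag{12}$$

Both $a_i$ have law $\pi$, and $\pi(I)\asymp e^{-\alpha}$. The tails of $\pi$ therefore settle the half-line window. They also settle the event $a_1>\alpha+N$, and the event $a_1<\alpha-N$ when $N\ge4\alpha$.

Suppose that $N<4\alpha$, and consider

$$T=Y^T\Sigma Y-\operatorname{tr}\Sigma=\tau^2U^T\Sigma U+T'.$$

Here $E(U^T\Sigma U)=1$ and $ET'^2\le4\tau^2+2$. By (F3), $ET^2\le K(1+\tau^2)^2$. Put $s=e^{2\alpha-N/8}$. For $a\in I$, (F3) and Chebyshev's inequality give

$$\Pr\nolimits_a(T\le s)\le Ke^{-N/16}+Ke^{N/4-2\alpha}\le Ke^{-N/16}.$$

On the other hand, $(a_1,Y)$ has the law of $(a_0,Y)$, so

$$\Pi(a_1<\alpha-N,\ T>s)\le\frac K{s^2}\int_0^{e^{\alpha-N}}(1+\tau^2)\,d\tau\le Ke^{-\alpha-3N/4}.$$

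This proves (12).

On $\mathcal J$, the density $\pi$ is within a factor $Ke^N$ of $\pi(I)$. Hence $\Pi/\pi(I)\le Ke^{3N}Q$ on $\mathcal J^2\times\mathbb R^d$. By Lemma 4, for every $r\ge2$,

$$\Pi(\Delta>t\mid a_0\in I)\le Ke^{-N/16}+K_re^{KN}t^{-r/8}.$$

Take $N=16q\log t$, and then take $r$ sufficiently large in terms of $q$. ∎

### Proof of Theorem 1

Let $m=\int f_a\pi(a)\,da$. The estimator is $\bar\theta(y)=y+\nabla\log m(y)$, which is the posterior mean of $\theta_{a_1}(y)$. Its regret is $r(a)=E_a|v|^2$, where

$$v=\bar\theta-\theta_a=\nabla\psi,\qquad \psi=\log(m/f_a).$$

By Jensen's inequality, $|v|^q\le E(\Delta^q\mid a_0=a,Y)$ for $q\ge1$.

**Case $a\ge a_*$.** Let $w(y)$ be the posterior mean of $(\pi'/\pi)(a_1)$. Integrating $\partial_af_a=-\operatorname{div}(f_a\theta_a)$ against $\pi$ gives $\operatorname{div}(m\bar\theta)=wm$. Substituting $\bar\theta=\theta_a+v$ turns this into

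$$D\psi=w+\nabla^*v-|v|^2 .$$

Also $Dv=\nabla D\psi-C_av$ and $r'(a)=E_aD|v|^2$. Using (3), we obtain

$$\tfrac12r'(a)=E_a\Big\{v\cdot\nabla w+\|\nabla v-vv^T\|^2-|v|^4+v^T(H_a-C_a)v\Big\}.$$

The vector $\nabla w$ is the posterior covariance of $(\pi'/\pi)(a_1)$ and $\theta_{a_1}(y)$. Since $|\pi'/\pi|\le1$, we have $|\nabla w|^2\le E(\Delta^2\mid a_0=a,Y)$. Thus

$$r'(a)\ge-E(2\Delta^4+4\Delta^2\mid a_0=a).$$

Integrate from $a$ to $b$, and then average over $b\in[a,a+1]$. This gives

$$r(a)\le\int_a^{a+1}E(2\Delta^4+5\Delta^2\mid a_0=b)\,db\le K .$$

The last step uses Lemma 6 and the fact that $\pi$ varies by at most a factor $e$ on $[a,a+1]$.

**Case $0\le\tau\le\tau_*$.** Let $I=(-\infty,a_*]$. Lemmas 5 and 6 give $E(|\bar\theta(Y)|^9\mid a_0\in I)\le K$.

Let $\delta$ be the probability of $\{|\bar\theta|>t\}$ at the given $\tau$. By Lemma 5, this event has probability at least $\delta/2$ throughout a subinterval of $[0,\tau_*]$ of length $c\delta^2$. Hence $\delta^3\le Kt^{-9}$, that is, $\delta\le Kt^{-3}$. So $E|\bar\theta|^2\le K$ at this $\tau$. The oracle also has second moment at most $K$, by Lemma 5. Hence the regret is at most $K$.

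Proposition 1 completes the proof. ∎

### Proof of Theorem 2

Multiply $Y$ and $\mu$ by $\sqrt n$, and condition on $\eta=\sqrt{n\rho}\,\xi$. The coordinates of $Y$ are then i.i.d. with density $f_\eta=f(\cdot-\eta)$. Here $f$ is symmetric and log-concave, with variance $v=1+n(1-\rho)\le2n$. By Theorem 1, the regret of $\hat\mu_{\rm HB}$ against the oracle that knows $\eta$ is at most $1+K$.

A sign-equivariant estimator has the same risk when the effects receive independent random signs. The Bayes rule for this symmetrized prior is itself sign-equivariant. Hence the regret of $\hat\mu_{\rm PHB}$ is at least

$$d\int(\psi')^2f_\eta,\qquad\text{where } \psi=\log\frac{2f_\eta}{f_\eta+f_{-\eta}} .$$

Let $0<\eta\le\sqrt v/4$, and take expectations under $f_\eta$. By log-concavity, $\psi$ is nondecreasing. Also $\psi(0)=0$, and $M=\psi(\eta)\ge0$ is a median of $\psi$.

Since $f\le v^{-1/2}$, the negative half-line has probability at least $1/4$. So $M\le4E|\psi-M|$, and

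$$5E|\psi-M|\ge E|\psi|\ge E(1-e^{-\psi})_+=\frac12\int_{-\eta}^\eta f\ge\frac{c\eta}{\sqrt v}.$$

The last step follows from unimodality and Chebyshev's inequality. Cheeger's inequality for log-concave laws on the line (Bobkov, 1999) states that $E|\psi-M|\le K\sqrt v\,E|\psi'|$. Hence $E(\psi')^2\ge c\eta^2/v^2$. By symmetry, this holds whenever $|\eta|\le\sqrt v/4$.

Averaging over $\eta\sim N(0,n\rho)$, the regret of $\hat\mu_{\rm PHB}$ is at least

$$cd\min\Big\{\frac{n\rho}{v^2},\frac1{\sqrt{n\rho v}}\Big\}\ge\frac{cd\rho}{4n}.$$

Subtract the two regrets and divide by $n$. ∎

### Proof of Theorem 3

**(a)** Enumerate $\{-1,1\}^{d-1}$ as $b_1,\dots,b_M$. Let $j$ be uniform on $\{1,\dots,M\}$, and let $S$ be an independent random sign. Put $U=Se^{j/M}(L,b_j)$ for a large number $L$. Draw $\tau=e^{-i/M}$ independently, with $i$ uniform on $\{1,\dots,2M\}$.

Given $\tau$, the coordinate $Y_1$ identifies $(S,j)$ with an error probability that is exponentially small in $L^2$. So the oracle risk tends to zero as $L\to\infty$.

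The event $1\le i-j\le M$ has probability $1/2$. On this event, given $i-j$ and $S$, the index $j$ is still uniform. The last $d-1$ effects are then independent signs times a known number in $[1/e,1]$, and $Y_1$ says nothing about them. Every estimator therefore has average risk at least $c(d-1)$. Taking $L$ large proves (a).

**(b)** Let $U$ be standard normal. Let each $U'_j$ have density proportional to $e^{-u^2/2}(1+\kappa\cos\omega u)$, where $\omega\ge1$ and $\kappa=1/(4\omega^2)$. This density is log-concave, because the second derivative of $\log(1+\kappa\cos\omega u)$ is at most $\kappa\omega^2/(1-\kappa)<1$.

At $(\tau_1,\tau_2)=(1,0)$, the observations are i.i.d. $N(0,2)$. At $(0,1)$, the density of each observation relative to $N(0,2)$ is proportional to $1+\epsilon\cos(\omega y/2)$, where $\epsilon=\kappa e^{-\omega^2/4}$.

Choose $\omega$ so that $\epsilon^2=1/(100d)$. Then $\omega^2\sim2\log d$. The chi-squared divergence per coordinate is at most $2\epsilon^2$, so the two laws of $Y$ are within $1/4$ in total variation.

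The squared distance between the two oracles is at least

$$\frac{\epsilon^2\omega^2}{16}\sum_j\sin^2(\omega Y_j/2).$$

Under the first law, each summand has mean $(1-e^{-\omega^2})/2$. For large $d$, the squared distance thus exceeds $c\omega^2$ with probability at least $3/4$. The sum of the two regrets of any estimator is at least half the integral of this squared distance against the smaller of the two densities. It is therefore at least $c\log d$. ∎
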